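# The Limiting Spectrum of a Transformer-Derived Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

RAPID is a preconditioner that Lutz, Haris, Gangrade and Saligrama extracted from a trained transformer. It repeatedly rotates a positive definite matrix at random and adds to each row a fraction $\alpha$ of the row most negatively coupled to it. We determine what this iteration converges to in high dimension under Haar mixing.

There is an explicit critical step size $\alpha_c$. If $\sigma=\alpha/\alpha_c<1$, every input is driven to a Marchenko–Pastur spectrum without outliers, and the condition number tends to $((1+\sigma)/(1-\sigma))^2$. With global row selection this takes $O(d\log(2\kappa)/\log d)$ steps, which improves the known bound by a factor $\log^2d$ and is optimal in order. If $\sigma>1$, a fraction $1-p$ of the normalized eigenvalues of a well-conditioned input decays exponentially, where $p^3(2-p)=\sigma^{-2}$.

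## 1 Introduction

Lutz et al. [1] turned the computation of a softmax transformer into RAPID, an iteration that preconditions a symmetric positive definite (SPD) matrix by random mixing and sparse row corrections. For Haar mixing and small selection blocks, they prove that any fixed condition number is reached in $O(d\log d\log\kappa)$ expected steps.

Their experiments contain an unexplained coincidence. After 200 steps, three different spectral families have mean condition numbers 480, 229 and 426. After 500 steps, the values are 4.89, 4.82 and 4.94. This suggests a question:

> *If RAPID is left running, what spectrum does it produce?*

**Below the critical step.** The iteration forgets its input, and its spectrum becomes that of a sample covariance matrix with aspect ratio $\sigma^2$, where $\sigma=\alpha/\alpha_c$. The extreme eigenvalues converge too. Hence the conjugate gradient factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the preconditioned system tends to exactly $\alpha/\alpha_c$.

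**Above the critical step.** The iteration holds only a fraction $p$ of the eigenvalues together. These form a square-case Marchenko–Pastur law. The others escape to zero at explicit exponential rates.

**Contributions.**
- We identify the critical step size and the limiting spectrum on both sides of it (Theorems 3 and 4).
- We show that about $\frac38\,d\log\kappa/\log d$ steps suffice to reach a condition number close to 9 from any input with large $\kappa$.
- We show that every row-selection rule needs about $\frac18\,d\log\kappa/\log d$ steps on some inputs (Theorem 5). The row minimum is thus within a factor three of optimal.

## 2 Related Work

**Conditioning by row operations.** The closest work is [1], whose first-order drift identity we reuse. It bounds second-order terms in operator norm, which requires steps smaller than $\alpha_c$ by a factor of order $b\log d$ for block size $b$. We compute these terms. Steinerberger [2] and Detherage and Shah [3] study repeated orthogonalization of random pairs of rows, which converges to an orthogonal matrix. No and Weissman [4] show that recording extreme coordinates after random rotations is an efficient lossy code, a vector analogue of our optimality statement.

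**Matrix diffusions.** Inverse-Wishart equilibria are known for exponential functionals of matrix Brownian motion [5] and for the continuum limit of the matrix Kesten recursion [6]. The eigenvalue repulsion in those models, and in geometric Dyson Brownian motion [7], is the one that appears here. Their noise is independent of the state and their coefficients are constant. RAPID's correction is a discontinuous function of the matrix it acts on, and the strength of its drift depends on the whole spectrum.

**Potential methods.** Our edge potentials adapt the barriers of Batson, Spielman and Srivastava [8], which Chafaï and Tikhomirov [9] used to locate Marchenko–Pastur edges. We also use Hajek's drift argument [10] and the idea of free-entropy dissipation [11].

## 3 RAPID with a Constant Step Size

Write $\tau=\frac1d\operatorname{tr}$, and put
$$\bar A=A/\tau(A),\qquad v(A)=\tau\big((\bar A-I)^2\big)^{1/2}.$$
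Let $\mu_t$ be the empirical eigenvalue law of $\bar A_t$, and let $W_1$ denote Wasserstein distance.

**The iteration.** Partition $[d]$ into blocks of size $b$, where $3\le b\le d$. Draw independent Haar orthogonal matrices $Q_t$ and set
$$\tilde A_t=Q_tA_tQ_t^\top,\qquad A_{t+1}=(I+\alpha R_t)\tilde A_t(I+\alpha R_t)^\top.\tag{1}$$
Row $i$ of $R_t$ has a single 1, at the smallest off-diagonal entry of row $i$ of $\tilde A_t$ within the block of $i$. Ties are broken deterministically. The case $b=d$ is global selection. The *load* is the largest column sum of $R_t$, and equals $\|R_t\|^2$.

**A safeguard for large blocks.** Call $A$ *spiky* if $\|\bar A-I\|\ge d^{3/8}v(A)$, and *regular* otherwise. At a spiky matrix the load can be of order $b$. If $b>d^{1/3}$ and $A_t$ is spiky, we therefore perform that step with a fixed partition into blocks of sizes between $3$ and $d^{1/3}$. For $b\le d^{1/3}$ the algorithm is unchanged.

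**The critical step.** As in [1], let $\nu=-\sqrt{d-1}\,\mathbb E\min_{i\le b-1}\Theta_i$, with $\Theta$ uniform on $S^{d-2}$. Then $\nu^2\asymp\log b$, and $\nu^2\sim2\log b$ as $b\to\infty$. Define
$$\gamma=3+\frac1{2b-3},\qquad \alpha_c=\frac{4\nu}{\gamma\sqrt d},\qquad \alpha=\sigma\alpha_c,\qquad \delta=\frac{\gamma\alpha^2}2.\tag{2}$$
For global selection, $\alpha_c\sim\frac43\sqrt{2\log d/d}$. We fix $\sigma>0$ and let $d\to\infty$. The natural time variable is $s=\delta t$.

**The limit laws.** For $\sigma\le1$, put $p=1$ and let $\mathsf M_\sigma$ be the Marchenko–Pastur law, with density
$$\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\sigma^2\lambda}\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm\sigma)^2.$$
For $\sigma>1$, let $p\in(0,1)$ be the unique solution of $p^3(2-p)=\sigma^{-2}$, and put
$$\mathsf M_\sigma=(1-p)\,\mathrm{Dirac}_0+p\,\mathrm{Law}(Y/p),\qquad Y\sim\mathsf M_1.$$

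The notation $\tilde O,\tilde\Omega$ hides powers of $\log d$. "With overwhelming probability" (w.o.p.) means with probability $1-e^{-\Omega(\log^4d)}$. All estimates are uniform in $b$ and in the admissible inputs.

## 4 Analyzing the Long-Run Spectrum

### 4.1 Limit laws under Haar mixing

We compute one step to second order, confine the spectrum with two barriers, and identify the limit with a free energy. Appendix A contains the proofs.

**Row-min drift and noise.** In one-step calculations we may take $A=\bar A=\operatorname{diag}(\lambda)$. Put
$$S=R+R^\top,\qquad L=R^\top R,\qquad \hat S=Q^\top SQ,\qquad \hat L=Q^\top LQ,$$
and let $h=1/(\sigma v)$ and $\eta=d^{-1/8}$.

**Lemma 1.** *If $A$ is regular, the load is $\tilde O(1)$ w.o.p., and for every $k$:*

(a) $\alpha\,\mathbb E\hat S_{kk}=-\delta h\,[\lambda_k-1+\tilde O(\eta)\lambda_{\max}]$;

(b) $\mathbb E\hat L_{kk}=1+\tilde O(\sqrt\eta)$;

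(c) $\sum_l|\mathbb E\hat S_{kl}^2-\gamma/d|=\tilde O(\sqrt\eta)$.

Independent choices in a large block would give $\gamma\approx2$. The value is near 3 because about half the rows select a row that selects them back.

**Barrier potentials.** Let $\beta=\lceil\log^2d\rceil$ and $\phi(x)=x+x^2+\dots+x^\beta$. For a fixed level $\ell>0$, define $u(B)>0$ by $\tau\phi(B/u(B))=\ell$. This function is homogeneous and monotone, and
$$(1-o(1))\|B\|\le u(B)\le(1+1/\ell)\|B\|.\tag{3}$$
Put $u_\pm=u(\bar A^{\pm1})$ and $U_\pm=\log u_\pm$. With $x_k=\lambda_k^{\pm1}/u_\pm$, define
$$D_\pm=\frac1d\sum_kx_k\phi'(x_k),\qquad\rho^\pm_k=\frac{x_k\phi'(x_k)}{dD_\pm},\qquad\Lambda_\pm=\sum_k\rho_k^\pm\lambda_k.$$

**Lemma 2.** *If $A$ is regular, the one-step increments satisfy $\beta\,\mathbb E(\Delta U_\pm)^2=o(\delta)$ and*
$$\mathbb E\Delta U_+\le\delta\,[2\ell-h(\Lambda_+-1-v^2)+o(h\lambda_{\max})],$$
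$$\mathbb E\Delta U_-\le\delta\,[2\ell+2+h(\Lambda_--1-v^2)+o(h\lambda_{\max})].$$

Unlike the corresponding bound in [1], these carry no factor of $\beta$ or of the load.

**Free energy.** In the limit, the log-eigenvalues repel one another while descending a convex function at the constant speed $1/\sigma$. That function is the log-ratio of the arithmetic and geometric means of the spectrum. Lemma 9 gives a single Lyapunov function for this flow that works for every $\sigma$.

**Main results.**

**Theorem 3 (subcritical steps).** *Fix $\sigma<1$ and $\varepsilon>0$. There is $C=C(\sigma,\varepsilon)$ such that, for every SPD matrix $A_0$ and every*
$$t\ge\frac{\gamma\,d}{16\,\sigma(1-\sigma)\,\nu^2}\Big((1+\varepsilon)\log\kappa(A_0)+C\Big),\tag{4}$$
*with probability $1-o(1)$,*
$$W_1(\mu_t,\mathsf M_\sigma)\le\varepsilon,\qquad|\lambda_{\max}(\bar A_t)-\lambda_+|\le\varepsilon,\qquad|\lambda_{\min}(\bar A_t)-\lambda_-|\le\varepsilon.$$

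**Theorem 4 (critical and supercritical steps).** *Fix $\sigma\ge1$, $K>1$ and $\varepsilon>0$. There is $C=C(\sigma,K,\varepsilon)$ such that the following holds for every fixed $T$. If $\kappa(A_0)\le K$ and $v(A_0)\ge1/K$, then with probability $1-o(1)$:*

(i) *$W_1(\mu_t,\mathsf M_\sigma)\le\varepsilon$ for all but $C/\delta$ of the steps $t\le T/\delta$.*

(ii) *For all $s=\delta t\le T$, the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $\bar A_t$ satisfy*
$$\frac1d\sum_k\Big(\log\lambda_k+2s\big(1-p-\tfrac kd\big)_+\Big)^2\le C(1+s).$$

For $\sigma>1$, part (ii) forces $\log\kappa(A_t)$ to grow linearly in $s$, at asymptotic rate at least $2(1-p)$.

**When the safeguard can be omitted.** Suppose $\kappa(A_0)\le K$ and $v(A_0)\ge1/K$. With probability $1-o(1)$, the safeguard is never used in the window of Theorem 4, nor in the first $d^{10}$ steps when $\sigma<1$. In these ranges both theorems hold for unmodified global selection.

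**Optimal iteration count.** Any fixed target condition number is reached by taking $\sigma$ small. For $b=d$ and $\sigma=\frac12$, the limiting condition number is 9 and the prefactor in (4) is $(\frac38+o(1))\,d/\log d$.

**Theorem 5 (lower bound).** *Let $d$ be even and $A_0=I+(\kappa-1)\Pi$, where $\Pi$ is a uniformly random orthogonal projection of rank $d/2$. Run (1) with any mixers independent of $\Pi$, any rule for choosing the 1 in each row of $R_t$, and steps $\alpha_t$ that are prescribed functions of $R_0,\dots,R_t$. If $K\ge1$ and*
$$t\le\frac{d}{8\log d}\log\frac{\kappa}{32K^2},$$
*then $\mathbb P(\kappa(A_t)\le K)\le2^{-d^2/8}$.*

### 4.2 Comparison with the reported experiments

The experiments in [1] use $d=1024$, global selection, and $\alpha_t=10/\sqrt{m_td\log d}$, where $m_t$ is the load. With $\nu\approx3.25$, this gives $\sigma\approx0.877/\sqrt{m_t}$.

The loads in those runs are not reported, but 5 and 6 are typical maxima of 1024 Poisson(1) variables. They predict condition numbers of 5.2 and 4.5, which bracket the reported 4.89, 4.82 and 4.94. The fourth family stands at 6.07 after 500 steps. This is only a consistency check, because those runs use Walsh–Hadamard mixing and a variable step.

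## 5 Conclusion

Under Haar mixing, the single ratio $\alpha/\alpha_c$ determines the long-run spectrum of RAPID. Below 1 it is the conjugate gradient factor of the output. Above 1 it fixes the fraction of the spectrum that is lost.

The results are asymptotic in $d$ and count iterations, not running time. We have not proved the limit laws for Walsh–Hadamard mixing, or Theorem 4 for unbounded initial condition numbers. The best constant between $\frac18$ and $\frac38$ is also open.

## References

[1] P. Lutz, T. Haris, A. Gangrade, V. Saligrama. A transformer-derived iterative preconditioner. arXiv:2611.22941.

[2] S. Steinerberger. Kaczmarz Kac walk. arXiv:2411.06614.

[3] I. Detherage, R. Shah. A Kaczmarz-inspired method for orthogonalization, arXiv:2411.16101; Matrix factorizations with uniformly random pivoting, arXiv:2505.02023.

[4] A. No, T. Weissman. Rateless lossy compression via the extremes. *IEEE Trans. Inf. Theory* 62, 2016.

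[5] B. Rider, B. Valkó. Matrix Dufresne identities. arXiv:1409.1954.

[6] T. Gautié, J.-P. Bouchaud, P. Le Doussal. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. arXiv:2101.08082.

[7] M. Li, J. de Dios Pont, M. Nica, D. M. Roy. Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product. arXiv:2606.30831.

[8] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[9] D. Chafaï, K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Relat. Fields* 170, 2018.

[10] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

[11] P. Biane, R. Speicher. Free diffusions, free entropy and free Fisher information. *Ann. Inst. H. Poincaré Probab. Stat.* 37, 2001.

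## Appendix A. Proofs of the Limit Laws and the Lower Bound

### A.1 Setup

By (2), $\alpha$ equals $d^{-1/2}$ up to logarithms, and $2\alpha\nu/\sqrt d=\delta/\sigma$.

Every power of $R$ has one 1 per row, hence norm at most $\sqrt d$. So $\|(I+\alpha R)^{\pm1}\|\le2\sqrt d$. In one step, each logarithmic potential below therefore changes by $O(\log d)$, and each fixed moment by a factor $d^{O(1)}$. Complements of overwhelming events contribute negligibly to expectations, and we omit them.

For a uniform unit vector $q$ and a fixed symmetric $B$, the Hanson–Wright inequality and Gaussian tail bounds give, w.o.p.,
$$|q^\top Bq-\tau B|=\tilde O(\|B\|_F/d),\qquad\|q\|_\infty=\tilde O(d^{-1/2}).\tag{5}$$

Let $\operatorname{Cov}_q$ and $\operatorname{Var}_q$ refer to the probability weights $q_k^2$. For any $f\in\mathbb R^d$,
$$\mathbb E\sum_kf_k\hat S_{kk}=-\frac{2d\nu}{\sqrt{d-1}}\,\mathbb E\frac{\operatorname{Cov}_q(\lambda,f)}{\sqrt{\operatorname{Var}_q\lambda}},\qquad\mathbb E\operatorname{Cov}_q(\lambda,f)=\frac{\sum_k(\lambda_k-1)f_k}{d+2},\tag{6}$$
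with $0/0=0$. The second identity is a fourth-moment calculation. The first is the drift identity of [1], whose proof applies to any $f$, as follows.

Condition on a row $q$ of $Q$. The off-diagonal parts of that row of $\tilde A$ and of $Q\operatorname{diag}(f)Q^\top$ are $Oa$ and $Oc$, with $O$ Haar, $\|a\|^2=\operatorname{Var}_q\lambda$ and $a^\top c=\operatorname{Cov}_q(\lambda,f)$. The selected entry of $Oa$ has mean $-\nu\|a\|/\sqrt{d-1}$, and $\mathbb E[Oc\mid Oa]=(a^\top c/\|a\|^2)Oa$. Now sum over rows.

In a safeguarded step, $\nu$ is replaced by a number between a positive constant and $\nu$.

### A.2 Row-min drift and noise: proof of Lemma 1

Put $B=(A-I)/v$ and $Z=\sqrt d\,QBQ^\top$. The selector depends only on the off-diagonal entries of $Z$. We have $\tau B=0$, $\tau B^2=1$ and $\|B\|<d^{3/8}$, so $\|B^2\|_F/d\le\eta$.

**Drift.** By (5), w.o.p. $\sum_lq_l^2\lambda_l=1+\tilde O(\eta)v$ and $\operatorname{Var}_q\lambda=(1+\tilde O(\eta))v^2$. Take $f=e_k$ in (6). The covariance is $q_k^2(\lambda_k-\sum_lq_l^2\lambda_l)$, and the ratio is always at most 1 in absolute value. This proves (a).

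**Two rows are nearly Gaussian.** Let $q_1,q_2$ be two rows of $Q$. Let $G$ be the Gram matrix of the projections of $Bq_1,Bq_2$ onto $\{q_1,q_2\}^\perp$. Applying (5) to $B$ and $B^2$, with polarization, gives $G=I+\tilde O(\eta)$ w.o.p.

Given $q_1,q_2$, the array $(Z_{1j},Z_{2j})_{j\ge3}$ has the law of $\sqrt d\,\Gamma(\Gamma^\top\Gamma)^{-1/2}G^{1/2}$, where $\Gamma$ is an independent $(d-2)\times2$ standard Gaussian matrix. Writing $q_2$ as a normalized Gaussian vector in $q_1^\perp$ likewise approximates $Z_{12}$ by a standard Gaussian independent of $\Gamma$. So the $2d-3$ off-diagonal entries in two rows can be coupled to independent standard Gaussians, with maximal error $\tilde O(\eta)$ w.o.p.

Comparing densities on $[-\log^2d,\log^2d]$ shows that the Gaussian distribution function satisfies, uniformly in $z$,
$$\Phi(z+\tilde O(\eta))=(1+\tilde O(\eta))\Phi(z)\pm e^{-\Omega(\log^4d)}.$$
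This has three consequences.

1. *Mutual choices.* Two rows in a block select each other when their common entry is the smallest of $2b-3$ entries. This has probability $(1+\tilde O(\eta))/(2b-3)$. Hence $\mathbb E\tau S^2=2+2\mathbb E\tau R^2=\gamma+\tilde O(\eta)$.
2. *Gaps.* A given candidate is within $\tilde O(\eta)$ of its row minimum with probability $(1+\tilde O(\eta))/(b-1)$. Sum over candidates and subtract 1 for the minimum itself. The two smallest candidates are then within $\tilde O(\eta)$ of each other with probability $\tilde O(\eta)$.
3. *Load.* We may assume $b\ge\log^5d$. Choose $z$ with $(b-1)\Phi(z)=\log^4d$. By Chernoff's bound, w.o.p. every row has between 1 and $2\log^4d$ candidates below $z$. Only such entries are selected and $Z$ is symmetric, so the load is at most $2\log^4d$.

**Resampling one eigenvector.** Fix $k$, and let $y$ be an independent uniform unit vector. Let $H_0$ be the reflection exchanging $e_k$ and $y$. Then $Q'=QH_0$ is Haar, and its $k$th column $z=Qy$ is independent of $Q$. Primes will denote objects built from $Q'$.

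We have $Z'=HZH$, where $H=I-2nn^\top$ and $n=Q(e_k-y)/\|e_k-y\|$. Given $y$, each of $n$ and $Zn$ has a uniform direction. By (5), w.o.p.
$$\max_{i,j}|Z'_{ij}-Z_{ij}|=\tilde O(\|Z\|/d)=\tilde O(\eta).$$
By the gap bound, the number $N$ of rows that change their choice has mean $\tilde O(\eta d)$. The matrices $S'-S$ and $L'-L$ have at most $3N$ nonzero rows, each of absolute sum $\tilde O(1)$. Since $\|z\|_\infty=\tilde O(d^{-1/2})$,
$$\mathbb E\|(S'-S)z\|^2+\mathbb E\|(L'-L)z\|^2=\tilde O(\eta).$$
As $\mathbb Ez^\top Lz=\mathbb E\tau L=1$, this proves (b).

Because $z$ is independent of $Q$ and $\tau S=0$, w.o.p. $|n^\top Sz|=\tilde O(d^{-1/2})$. So the $k$th column $Q^\top HS'z$ of $\hat S'$ is within $\tilde O(\sqrt\eta)$ of $Q^\top Sz=\hat Sy$ in $L^2$. By Cauchy–Schwarz,
$$\sum_l\Big|\mathbb E\hat S_{kl}^2-\tfrac1d\,\mathbb E(\hat S^2)_{ll}\Big|=\tilde O(\sqrt\eta).$$
Dropping the absolute values gives $\mathbb E(\hat S^2)_{kk}=\gamma+\tilde O(\sqrt\eta)$ for every $k$. Substituting this back proves (c). ∎

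### A.3 Taylor estimate: proof of Lemma 2

For $B=A^{\pm1}$, the updated matrix has the spectrum of $B(I+E)$, where respectively
$$E=\alpha\hat S+\alpha^2\hat L,\qquad E=-\alpha\hat S+\alpha^2(\hat S^2-\hat L)+O(\|\alpha R\|^3).$$
Put $X=B/u(B)$, with eigenvalues $x_k$. For $j\|E\|\le1$, Hölder's inequality gives
$$\tau\big[(X(I+E))^j\big]=\tau X^j+j\tau(X^jE)+\frac j2\sum_{i=1}^{j-1}\tau(X^iEX^{j-i}E)+O(j^3\|E\|^3\tau X^j).\tag{7}$$
Let $T_1,T_2$ be the sums over $j\le\beta$ of the linear and quadratic terms, and put $\Xi=\frac1d\sum_k\phi(x_k)|E_{kk}|$.

The increment $r=\Delta\log u(B)$ is $O(\|E\|)$ by monotonicity. It solves $\sum_je^{-jr}\tau[(X(I+E))^j]=\ell$. Expanding this equation gives
$$Dr=T_1+T_2+\tilde O(r^2+|r|\Xi+\|E\|^3).$$
Since $D\ge\ell$, we obtain successively
$$r=\sum_k\rho_kE_{kk}+\tilde O(\|E\|^2),\qquad r=\sum_k\rho_kE_{kk}+\frac{T_2}D+\tilde O(\Xi^2+\|E\|^3).\tag{8}$$
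These expansions use only $\|E\|\le d^{-1/4}$.

For regular $A$ we have $\|E\|=\tilde O(\alpha)$ w.o.p. Jensen's inequality and Lemma 1(c) give $\mathbb E\Xi^2=\alpha^2\tilde O(\sqrt\eta)$. This bounds the mean of the last error term in (8), and also $\mathbb Er^2$.

Up to $\tilde O(\alpha^3)$,
$$T_2=\frac{\alpha^2}d\sum_{k,l}\mathcal K(x_k,x_l)\hat S_{kl}^2,\qquad\mathcal K(x,y)=\sum_{i,j\ge1,\ i+j\le\beta}\frac{i+j}2x^iy^j.$$
We have $\mathcal K(x,y)\le\beta^2(\phi(x)+\phi(y))$. By Lemma 1(c), replacing $\mathbb E\hat S_{kl}^2$ by $\gamma/d$ therefore costs $o(\delta)$. Hence
$$\mathbb ET_2=2\delta\sum_{i+j\le\beta}i\,\tau X^i\,\tau X^j+o(\delta)\le2\delta D\ell+o(\delta).$$

By Lemma 1, up to $o(\delta h\lambda_{\max})$, the mean of $\sum_k\rho_kE_{kk}$ is
$$\alpha^2-\delta h(\Lambda_+-1)\quad\text{for }A,\qquad 2\delta-\alpha^2+\delta h(\Lambda_--1)\quad\text{for }A^{-1}.$$
The same calculation with $\phi(x)=x$ gives $\mathbb E\Delta\log\tau A=\alpha^2-\delta hv^2$, with the same errors. Subtracting this from the first expression and adding it to the second proves the lemma. ∎

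### A.4 Confining the spectrum

**Lemma 6.** *Let $Y_t$ be adapted, with $|\Delta Y_t|=O(\log d)$ always and $|\Delta Y_t|\le d^{-1/4}$ w.o.p. given the past. Let $t_*$ be a stopping time. Suppose that*
$$\mathbb E_t[\Delta Y_t+\beta(\Delta Y_t)^2]\le-c\delta\quad\text{whenever }Y_t\ge y\text{ and }t<t_*.$$
*Then for fixed $0<c'<c$ and $\varepsilon>0$, and every $t$,*
$$\mathbb P\big(Y_t>\max(Y_0-c'\delta t,\,y)+\varepsilon,\ t\le t_*\big)\le e^{-\Omega(\beta)}.$$

*Proof.* Before $t_*$, we have $\mathbb E_te^{\beta\Delta Y_t}\le e^{-\beta c'\delta}$ when $Y_t\ge y$, and $\mathbb E_te^{\beta\Delta Y_t}\le2$ always. So $z_t=\mathbb E[e^{\beta Y_t};t\le t_*]$ satisfies $z_{t+1}\le e^{-\beta c'\delta}z_t+2e^{\beta y}$. Thus $z_t\le e^{\beta(Y_0-c'\delta t)}+O(d)e^{\beta y}$, and Markov's inequality finishes the proof. ∎

The increment hypotheses hold for all our potentials, because the load is at most $d^{1/3}$ w.o.p. at every step.

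Put $V(A)=-\tau\log\bar A$. When $\kappa(A)\le K$, we have $V\asymp_Kv^2$.

**Lemma 7.** *For each $t$, each of the following bounds fails with probability at most $e^{-\Omega(\beta)}$.*

(a) *If $\sigma<1$ and $0<c<2(1/\sigma-1)$, then $\log\kappa(A_t)\le(\log\kappa(A_0)-c\delta t)_++C(\sigma,c)$.*

(b) *For any $\sigma$, $\log\kappa(A_t)\le\log\kappa(A_0)+4\delta t+C$.*

(c) *For fixed $K$ and $\varepsilon$, until $\kappa$ first exceeds $K$, we have $V(A_t)\ge\min(V(A_0)+c_K\delta t,\,c_K)-\varepsilon$. Here $c_K>0$ depends only on $K$ and $\sigma$.*

*Proof.* We first record that
$$\Lambda_+\ge1+v^2,\qquad\Lambda_+\ge u_+\Big(1-\frac\ell{D_+}\Big),\qquad\Lambda_-\le\frac1{u_-}\Big(1+\frac{1+\ell}{D_-}\Big).\tag{9}$$
These follow respectively from log-convexity of moments, from $x^2\phi'\ge x\phi'-\phi$, and from $\phi'\le1+\phi+x\phi'$.

Take $\ell\le1/4$. The indices with $x_k\le\ell/4$ carry $\rho^+$-mass at most $\frac12$, so $\Lambda_+\ge\ell u_+/8=\Omega(\lambda_{\max})$. Let $\Psi=U_++U_-$, which equals $\log\kappa+O_\ell(1)$ by (3). Since $\Lambda_-\le(2+1/\ell)/u_-$, there is $y=y(\ell)$ such that $\Psi\ge y$ implies $\Lambda_-\le\ell\Lambda_+$. Assume $\Psi\ge y$.

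*Regular case.* By (9), $h\Lambda_+\ge(1+v^2)/(\sigma v)\ge2/\sigma$. Lemma 2 gives
$$\mathbb E[\Delta\Psi+\beta(\Delta\Psi)^2]\le\delta\,[2+4\ell-2(1-2\ell)/\sigma].\tag{10}$$

*Spiky case.* The load is at most $d^{1/3}$. With $f=\rho^+-\rho^-$, the first expansion in (8) gives
$$\Delta\Psi=\alpha\sum_kf_k\hat S_{kk}+\tilde O(\delta d^{1/3}),\qquad(\Delta\Psi)^2=O(\delta d^{1/3}).$$
The value $f_k$ increases with $\lambda_k$, so $0\le\operatorname{Cov}_q(\lambda,f)\le2\lambda_{\max}$. By (6), this covariance has mean $(\Lambda_+-\Lambda_-)/(d+2)=\Omega(\lambda_{\max}/d)$. Also $\operatorname{Var}_q\lambda=\tilde O(v^2)$ w.o.p., and $\lambda_{\max}/v\ge d^{3/8}$. By (6), the linear term has mean at most $-\tilde\Omega(\delta d^{3/8})$. Since $3/8>1/3$, inequality (10) holds again.

For (a), take $\ell$ small and apply Lemma 6 to $\Psi$. For (b), take $\ell=1/4$ and apply it to $\Psi-4\delta t$.

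For (c), write
$$\Delta V=\log(1+z)-\tfrac2d\log\det(I+\alpha R),\qquad z=\alpha\tau(\tilde AS)+\alpha^2\tau(\tilde AL).$$
The determinant is the product of $1-(-\alpha)^n$ over the cycles of the selection map, whose lengths $n$ are at least 2. Its contribution to $\Delta V$ thus lies in $[-\alpha^3,2\alpha^2]$.

The off-diagonal entries of $\tilde A$ are $\tilde O(d^{-1/2})$ w.o.p., so $z=\tilde O(1/d)$. Using $\tau(\tilde AL)\ge1/K$ and (6) with $f=\lambda/d$, we get
$$\mathbb E[\Delta V-\beta(\Delta V)^2]\ge\alpha^2/K-\delta v/\sigma-o(\delta).$$
This is at least a positive multiple of $\delta$ when $V$ is below a small constant. Apply Lemma 6 to $-V$. ∎

Call an interval of rescaled time *$K$-tame* if $\kappa\le K$ and $v\ge1/K$ throughout it. All matrices in a tame interval are regular for large $d$. Lemma 7 and a union bound therefore prove the claim in Section 4.1 about omitting the safeguard.

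### A.5 Reduction to a particle flow

In A.5–A.7, vectors carry the inner product $\langle x,y\rangle=\frac1d\sum_kx_ky_k$, and norms and gradients refer to it. For $x_1<\dots<x_d$, put $\pi_k=e^{x_k}/\langle e^x,1\rangle$ and
$$V(x)=\log\langle e^x,1\rangle-\langle x,1\rangle,\qquad\chi(x)=\frac1{d^2}\sum_{k\ne l}\log\sinh\frac{|x_k-x_l|}2.$$
Both $V$ and $-\chi$ are convex, $V\ge0$, and
$$\nabla V=\pi-1,\qquad(\nabla\chi)_k=\frac1d\sum_{l\ne k}\frac{\pi_k+\pi_l}{\pi_k-\pi_l},\qquad\langle\nabla\chi,\nabla V\rangle=1-\frac1d.\tag{11}$$

**Lemma 8.** *Fix $K$ and $T$. Outside an event of probability $o(1)$, if $[0,T]$ is $K$-tame, there are a mean-zero path $x(s)$ and a function $a(s)>0$ such that, uniformly on $[0,T]$,*
$$\dot x=\nabla\chi-a\nabla V,\qquad a\|\nabla V\|=\sigma^{-1}+o(1),\qquad\|\pi-\lambda\|+\|\log\pi-\log\lambda\|=o(1).\tag{12}$$
*Here $\lambda(s)$ lists the eigenvalues of $\bar A_{\lfloor s/\delta\rfloor}$ in increasing order.*

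*Proof.* Let $n_j=\tau\bar A^{-j}$. For fixed $j\ge1$, equation (7) and Lemma 1 give $\mathbb E_t(\Delta n_j)^2=o(\delta)$ and
$$\mathbb E_t\Delta n_j=\delta j\Big[hn_{j-1}+(1-g)n_j+\sum_{i=1}^{j-1}n_in_{j-i}\Big]+o(\delta),\qquad g=h(1+v^2)-1.\tag{13}$$
Stop the process when tameness fails. By Doob's inequality, the martingale part of $n_j$ is uniformly $o(1)$ in probability. A diagonal argument makes this hold for all fixed $j$ on one event of probability $1-o(1)$.

Treat the realized $h(s)$ and $g(s)$ as given bounded step functions, and solve
$$\dot y_k=-he^{y_k}+g+(\nabla\chi(y))_k.$$
Start from distinct points within $1/d$ of $\log\lambda(0)$. Put $M_j=\langle e^{jy},1\rangle$. Symmetrizing over pairs gives, for $j\ge1$,
$$\dot M_{\pm j}=j\Big[\mp hM_{\pm j+1}+\big(1\pm g-\tfrac jd\big)M_{\pm j}+\sum_{i=1}^{j-1}M_{\pm i}M_{\pm(j-i)}\Big].$$
Since $M_{\pm i}M_{\pm(j-i)}\le M_{\pm j}$, every fixed moment stays bounded on $[0,T]$, uniformly in $d$. By (11), $\dot\chi\ge-hM_1$. So the particles neither escape nor collide.

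The equations for $M_{-j}$ agree with (13) up to $o(1)$, and they are triangular. Induction and Gronwall's inequality give $M_{-j}-n_j=o(1)$ uniformly.

Along any sequence of times, pass to a subsequence on which the spectral law converges. Its limit is supported in $[1/K,K]$, so it is determined by its negative moments. The law of $e^y$ therefore has the same limit. The moment bounds upgrade this to convergence in $W_2$, both for $e^y$ and for $y$. Thus $\|e^y-\lambda\|+\|y-\log\lambda\|=o(1)$ uniformly. Take $x=y-\langle y,1\rangle$ and $a=hM_1$. ∎

### A.6 Free-energy dissipation

Define
$$\omega=(1-p)^2,\qquad\theta=1-\omega,\qquad a_*=\frac1{\sigma^2\theta},\qquad\xi_k=\frac{2k-1-d}d,\qquad w_k=\min(\xi_k,1-2p)+p^2.$$
For $\sigma\le1$ we have $w=0$ and $a_*=\sigma^{-2}$. For $\sigma>1$ we have $a_*=p^2$, and $w$ will be the asymptotic velocity. In both cases $w$ is nondecreasing, $w\le\omega$, $a_*\ge p^2$ and $a_*\omega=p^2\omega$. Put
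$$F(x)=a_*V(x)-\chi(x)+\langle w,x\rangle,$$
$$\mathcal D=\|\dot x-w\|^2+a\langle\pi,\omega-w\rangle+\theta\,\frac{(a-a_*)^2}a.$$
All three terms of $\mathcal D$ are nonnegative.

**Lemma 9.** *The path in Lemma 8 has the following properties for large $d$.*

(a) $\dot F\le-\mathcal D+o(1)$.

(b) *If $[0,1]$ is $K_1$-tame, then $\int_1^T\mathcal D\,ds\le C(\sigma,K_1)$.*

(c) *For each $\varepsilon>0$ there is $\varepsilon'=\varepsilon'(\sigma,\varepsilon)>0$ such that $\mathcal D(s)\le\varepsilon'$ implies $W_1(\mu_{\lfloor s/\delta\rfloor},\mathsf M_\sigma)\le\varepsilon$.*

*Proof.* (a) Write $w=\xi-\zeta+p^2$, where $\zeta=(\xi-1+2p)_+$. The mean of $\zeta$ is $p^2+o(1)$, and $w=\omega$ on its support. Hence
$$\langle w,1\rangle=o(1),\qquad\|w\|^2=\langle\xi,w\rangle-a_*\omega+o(1).$$
For $k>l$ we have $w_k\ge w_l$ and $(\pi_k+\pi_l)/(\pi_k-\pi_l)\ge1$. So $\langle\nabla\chi,w\rangle\ge\langle\xi,w\rangle$, and therefore
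$$\langle w,\dot x-w\rangle\ge a\langle\pi,\omega-w\rangle-(a-a_*)\omega-o(1).$$
From (11) and (12),
$$\dot V=1-\frac1{\sigma^2a}+o(1)=\omega+\theta\,\frac{a-a_*}a+o(1).\tag{14}$$
Finally, $\dot\chi=\|\dot x\|^2+a\dot V$, so
$$-\dot F=\|\dot x-w\|^2+\langle w,\dot x-w\rangle+(a-a_*)\dot V.$$
Substituting the previous two displays proves (a).

(b) Since $\log\sinh z\le z$, we have $\chi\le\langle\xi,x\rangle$. For mean-zero $x$, the Gibbs variational inequality gives $\langle\zeta,x\rangle\le\langle\zeta,1\rangle V+C(\sigma)$. Hence
$$F\ge a_*V-\langle\zeta,x\rangle\ge-C(\sigma)-o(1).$$

It remains to bound $F(x(1))$ from above. We have $\nabla F=-(\dot x-w)-(a-a_*)\nabla V$. On a $K_1$-tame interval, this gives
$$\|\nabla F\|^2\le C\mathcal D,\qquad\|x\|\le C,\tag{15}$$
with $C=C(\sigma,K_1)$. The equally spaced configuration $\xi$ has $F(\xi)=O(1)$. By convexity, $\mathcal E=F(x)-F(\xi)\le C\|\nabla F\|$. So $\dot{\mathcal E}\le-c\,\mathcal E_+^2+o(1)$ on $[0,1]$, which gives $\mathcal E(1)\le C$ whatever the initial value. Now integrate (a).

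(c) Consider any sequence of pairs $(x,a)$ with $d\to\infty$, $\mathcal D\to0$ and $a\|\nabla V\|\to1/\sigma$. It suffices to show that the law of $\pi$ tends to $\mathsf M_\sigma$.

We have $a\to a_*$, so $\|\pi\|$ is bounded and these laws are precompact in $W_1$. Let $\mu$ be a limit, and put $G(z)=\int\frac\lambda{z-\lambda}\,d\mu$ for $z<0$. Take $f_k=\pi_k/(z-\pi_k)$, so that $|f_k|\le\min(1,\pi_k/|z|)$. Then
$$\langle\nabla\chi,f\rangle\to G(1+G),\qquad\langle\pi-1,f\rangle\to zG-1-G,\qquad\langle w,f\rangle\to\omega G.$$
The first limit follows by symmetrizing (11). The third uses $\langle\pi,\omega-w\rangle\to0$. Since $\langle\dot x-w,f\rangle\to0$,
$$G^2+\theta G+a_*(1+G)=a_*zG.$$
For $\sigma\le1$ this reads $(1+G)(1+\sigma^2G)=zG$, the Marchenko–Pastur equation. For $\sigma>1$ it reads $(G+p)^2=p^2zG$. That equation is solved by $pG_1(pz)$, where $G_1$ is the transform of $\mathsf M_1$. Only one root vanishes as $z\to-\infty$, so $\mu=\mathsf M_\sigma$ in both cases. ∎

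### A.7 Proofs of Theorems 3 and 4

**Theorem 3: the bulk.** The prefactor in (4) equals $1/(2(1/\sigma-1)\delta)$. By Lemma 7(a),(c), there is $K=K(\sigma,\varepsilon)$ with the following property. For any fixed $T$, if $C$ in (4) is large enough, the interval of rescaled length $T$ ending at step $t$ is $K$-tame with probability $1-o(1)$. Relabel this interval as $[0,T]$. The constants $C'$ below do not depend on $T$.

By Lemma 9(b), some $s_1\in[1,T/2]$ has $\mathcal D(s_1)\le C'/T$. Lemma 9(a), convexity and (15) give
$$\int_{T/2}^T\mathcal D\,ds\le F(x(s_1))-F(x(T))+o(1)\le C'T^{-1/2}.$$
So every $s\in[T/2,T]$ is within distance 1 of some $s'\in[T/2,T]$ with $\mathcal D(s')\le C'T^{-1/2}$. Since $w=0$, we also have $\|x(s)-x(s')\|\le C'T^{-1/4}$. Lemma 9(c) now shows that, for any $\varepsilon_1>0$ and large enough $T$,
$$W_1(\mu_{\lfloor s/\delta\rfloor},\mathsf M_\sigma)\le\varepsilon_1\quad\text{for all }s\in[T/2,T].\tag{16}$$

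**Theorem 3: the edges.** Direct integration gives
$$\int\frac\lambda{\lambda_+-\lambda}\,d\mathsf M_\sigma=\frac1\sigma,\qquad\int\frac{\lambda_-}{\lambda-\lambda_-}\,d\mathsf M_\sigma=\frac1\sigma-1.$$
Use these two numbers as the levels $\ell$ for $u_+$ and $u_-$, respectively.

Suppose (16) holds and $u_+\ge\lambda_++\varepsilon$, and put $X=\bar A/u_+$. For each fixed $J$,
$$\sum_{j\le J}\tau X^j\le\int\frac\lambda{u_+-\lambda}\,d\mathsf M_\sigma+C_J\varepsilon_1\le\ell-c_\varepsilon+C_J\varepsilon_1.$$
The full sum over $j\le\beta$ equals $\ell$, so $D_+\ge J(c_\varepsilon-C_J\varepsilon_1)$. Choosing $J$ large and then $\varepsilon_1$ small makes $D_+$ as large as we wish, and $v$ as close to $\sigma$ as we wish. The same argument applies to $D_-$ when $1/u_-\le\lambda_--\varepsilon$.

By (9), up to arbitrarily small errors, the two brackets in Lemma 2 are then at most
$$\frac2\sigma-\frac{u_+-1-\sigma^2}{\sigma^2}=-\frac{u_+-\lambda_+}{\sigma^2},\qquad\frac2\sigma+\frac{u_-^{-1}-1-\sigma^2}{\sigma^2}=-\frac{\lambda_--u_-^{-1}}{\sigma^2}.$$
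Apply Lemma 6 to $U_+$ and $U_-$ from time $T/2$, stopping when tameness or (16) fails. Their starting values are bounded independently of $T$. For large $T$, we conclude that $u_+\le\lambda_++O(\varepsilon)$ and $1/u_-\ge\lambda_--O(\varepsilon)$ at the final step.

By (3), the same bounds hold for the extreme eigenvalues. The opposite inequalities follow from (16). Rescaling $\varepsilon$ completes the proof. ∎

**Theorem 4.** By Lemma 7(b),(c), with probability $1-o(1)$ the interval $[0,T]$ is tame, and $[0,1]$ is $K_1$-tame with $K_1$ independent of $T$. Lemma 9(b) gives $\int_1^T\mathcal D\le C$, so Lemma 9(c) proves (i).

For (ii), Cauchy–Schwarz gives $\|x(s)-sw\|\le C\sqrt{1+s}$. The first form of (14) and $V\ge0$ give $\int_0^sa^{-1}\le C(1+s)$. For $s\ge1$, the second form then gives
$$|V-\omega s|\le C+C\Big(\int_1^s\mathcal D\Big)^{1/2}\Big(\int_1^sa^{-1}\Big)^{1/2}\le C\sqrt{1+s},$$
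and for $s\le1$ the same bound follows from tameness. Finally, $\log\pi=x-V$ and $w_k-\omega=-2(1-p-k/d)_++O(1/d)$. Now use (12). ∎

### A.8 Counting bound: proof of Theorem 5

Condition on the mixers. Then $A_t=PA_0P^\top$, where $P$ belongs to a fixed set of at most $d^{dt}$ matrices.

Suppose one $P$ achieves condition number at most $K$ for two inputs $A,A'$, with projections $\Pi,\Pi'$. The outputs have equal determinants, so $PA'P^\top\preceq K^2PAP^\top$, and hence $A'\preceq K^2A$. Testing on $\ker\Pi$ gives
$$\|\Pi'(I-\Pi)\|\le K/\sqrt\kappa<1/2.$$
The range of $\Pi'$ is therefore the graph, over the range of $\Pi$, of a $\frac d2\times\frac d2$ matrix $Y$ with $\|Y\|\le2K/\sqrt\kappa$.

In this chart, the uniform measure has density proportional to $\det(I+Y^\top Y)^{-d/2}$. This varies by a factor of at most $2^{d^2/4}$ on $\|Y\|\le1$. By scaling, each $P$ succeeds on a set of inputs of measure at most $(4K/\sqrt\kappa)^{d^2/4}$. The total success probability is at most
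$$d^{dt}\,(16K^2/\kappa)^{d^2/8}\le2^{-d^2/8}.\qquad∎$$
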